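# Locality of the Optimal Assignment of Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Place $N$ sources and $N$ sinks independently and uniformly in a $d$-dimensional cube of volume $N$, and let a link cost the $p$th power of its length. Assume that $d\ge3$ and $p>0$, or that $d=2$ and $0<p<1$. We show that the optimal complete assignment is asymptotically local. For every $\delta>0$ there is a radius, independent of $N$, such that for large $N$, with probability at least $1-\delta$, all but $\delta N$ sources can name their exact optimal partner from the points within that radius. In the same sense, the auction algorithm finds the exact optimal partners with a bidding increment that does not depend on $N$. Both statements follow from a uniqueness theorem, valid for the same $d$ and $p$: two independent Poisson processes of equal intensity have exactly one stationary assignment of least mean cost, and it is a function of the points. The proofs give no explicit rate in $\delta$.

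# 1 Introduction

In the auction algorithm of Bertsekas [Ber79], each source acts only on the prices of its own sinks. With bidding increment $\epsilon$, the algorithm ends at a complete assignment whose value is within $(N-1)\epsilon$ of the optimum. This says nothing about which links are chosen. If sources and sinks alternate at nearly equal spacing around a circle, two assignments with no link in common have nearly the same cost, and no source can tell from its surroundings which is better. Whether a distributed method can find the optimal links, and not merely a good value, depends on whether such long-range near-ties are typical.

For independent link costs much is known. Aldous [Ald01] proved for the complete bipartite graph that nearly optimal assignments are close to the optimal one, a property he called asymptotic essential uniqueness. For matchings that may leave nodes unassigned, uniqueness or locality has been proved on lattices [KR24], on several classes of sparse graphs [LS25], and on random trees [KL26].

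For random points in space, the order of the optimal value and the existence of its limit are known [AKT84], [Tal92], [BB13], [GT21], but the assignment itself is less well understood. Holroyd, Janson and Wästlund [HJW22] constructed stationary assignments of two Poisson processes that no finite exchange improves. Their compactness argument does not decide whether the result is unique, or whether it is determined by the points. Huesmann and Sturm [HS13] proved uniqueness when one of the processes is replaced by Lebesgue measure. There the average of two optimal plans must again be a map. This argument fails when both sides are discrete, because two assignments can differ along infinite alternating paths.

This paper excludes such paths for $d\ge3$, $p>0$, and for $d=2$, $p<1$. Section 2 proves uniqueness for Poisson processes. Section 3 deduces locality and asymptotic essential uniqueness for the finite problem, and applies them to the auction algorithm. To our knowledge these results are new.

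Several ingredients are borrowed. The counting in Lemma 1 is in the style of Burton and Keane [BK89]. The limits in Lemma 2 are a form of the metastates of Aizenman and Wehr [AW90]. Lemma 3 is related to the argument by which Newman and Stein [NS01] exclude multiple domain walls in planar spin glasses, with a growth estimate in place of planarity. Their argument leaves the case of a single wall. The corresponding case is settled here in Lemma 4, by following the prices when one source is removed.

# 2 The Assignment Problem for Two Poisson Processes

Throughout the paper $c(i,j)=|i-j|^p$, and we assume

$$d\ge3,\ p>0,\qquad\text{or}\qquad d=2,\ 0<p<1. \tag{1}$$

Let the *sources* $\mathcal U$ and the *sinks* $\mathcal V$ be independent Poisson processes of intensity one in $\mathbb R^d$, and write $\omega=(\mathcal U,\mathcal V)$. A *link* is a pair in $\mathcal U\times\mathcal V$. An *assignment* $A$ is a set of disjoint links, and $A(i)$ denotes the sink assigned to $i$. An assignment is *complete* if it covers every point.

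A random object is *stationary* if its joint law with $\omega$ is translation invariant. It may use additional randomness. A *plan* is a stationary array $x_{ij}\ge0$ all of whose row and column sums equal one. Stationary complete assignments are the plans with values in $\{0,1\}$. We consider the problem

$$\text{minimize}\quad C(x)=E\sum_{i\in\mathcal U\cap[0,1]^d}\ \sum_{j\in\mathcal V}c(i,j)x_{ij}\quad\text{over all plans }x. \tag{2}$$

Let $\beta$ be the infimum. It is finite under (1). Indeed, by [HPPS09] there is a stationary complete assignment whose typical link length has all moments if $d\ge3$, and has tail $O(1/r)$ if $d=2$.

**Proposition 1.** Under (1), problem (2) has an optimal solution $A^*$ that is a complete assignment and a measurable function of $\omega$. Every optimal plan equals $A^*(\omega)$ almost surely.

The dual variables are as follows. A *price system* is a real function $\pi$ on the points, taken up to an additive constant, such that

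$$\pi(j)-\pi(i)\le c(i,j)\quad\text{for all links }(i,j). \tag{3}$$

In the language of [Ber79], $-\pi(j)$ is a price and $\pi(i)$ is a profit margin. A link is *tight* if equality holds in (3). Suppose that all links of a complete assignment are tight, and let $\ell_j$ be the length of its link at $j$. Applying (3) to $j$ and the source assigned to $j'$, and then with the roles exchanged, gives

$$|\pi(j)-\pi(j')|\le(|j-j'|+\ell_j+\ell_{j'})^p\quad\text{for all sinks }j,j'. \tag{4}$$

A *line* is a two-way infinite path. We use the Mecke formula [LP17] and the following three facts.

(F1) A translation-covariant bijection of a stationary set of points preserves its Palm distribution [HL05]. Hence the ergodic theorem applies along a stationary family of disjoint oriented lines. By recurrence, a stationary set that meets such a line meets it infinitely often in both directions.

(F2) In a stationary forest on some of the points, the intensity of edges is at most the intensity of vertices. To see this, count the edges of length at most $r$ in a large cube, and then let $r\to\infty$.

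(F3) For $j\ne j'$, the function $c(\cdot,j)-c(\cdot,j')$ is analytic and nonconstant on the connected set $\mathbb R^d\setminus\{j,j'\}$, so its level sets have measure zero. Hence almost surely no cycle of links has alternating cost zero, and the tight links of every price system form a forest.

**Lemma 1.** Let $x$ be an optimal plan. Almost surely some price system is tight on the support of $x$, and each component of the support is a single link or a line.

*Proof.* Form a digraph with an arc $j\to i$ of length $c(i,j)$ for every link, and an arc $i\to j$ of length $-c(i,j)$ whenever $x_{ij}>0$.

Suppose that it has a negative cycle with positive probability. Then for some $r$ there is a positive intensity of negative cycles that have diameter at most $r$ and satisfy $x_{ij}\ge1/r$ on their arcs $i\to j$. Give these cycles independent uniform labels, and keep each cycle whose label is least among those it meets. Shifting mass $1/r$ around the kept cycles lowers $C(x)$, a contradiction.

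The digraph is strongly connected, so the distance to a fixed point is finite. This distance is the required price system.

By (F3) the support is a forest. In its subgraph of links with $0<x_{ij}<1$, every vertex has degree at least two. By (F2) every such vertex has degree exactly two. QED

### Limits of finite problems

We need optimal assignments whose response to a change of one source is known. Fix $\rho\in(0,1)$, *tag* each source independently with probability $\rho$, and call the tagged configuration $\hat\omega$.

A *limit system* is a collection $\Theta=(A,\pi,(A^v)_{v\in\mathcal U\cup\mathcal V})$, jointly stationary with $\hat\omega$, in which $A^v$ is an assignment avoiding $v$ and the following four properties hold. In (c) and (d), $H$ is any nonnegative measurable function, and $A-u$ denotes $A$ without its link at $u$.

(a) $A$ is a complete assignment with $C(A)=\beta$.

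(b) $\pi$ is a price system that is tight on $A$ and on $A^u$ for every source $u$.

(c) $\displaystyle E\sum_{u\text{ tagged}}H(u,\hat\omega-u,A^u)=\rho\,E\int H(u,\hat\omega,A)\,du.$

(d) $\displaystyle E\sum_{u\text{ tagged}}H(u,A(u),\hat\omega-u,A-u)\le\rho\,E\int\sum_{j\in\mathcal V}H(u,j,\hat\omega,A^j)\,du.$

Choosing between two limit systems by a fair coin gives a limit system.

A *test function* is a measurable, translation invariant $f(i,j,\omega)\in[-1,1]$ which, for some $r$, vanishes when $|i-j|>r$ and depends only on the points within distance $r$ of $i$. Put $f_\rho(i,j)=0$ if $i$ is tagged. Otherwise let $f_\rho(i,j)$ be $f$ evaluated after all tagged sources are removed. Define $F_\rho(x)$ as $C(x)$ was defined in (2), with $f_\rho$ in place of $c$.

**Lemma 2.** (i) There is a limit system in which $A$ is conditionally independent of the tags given $\omega$. It can be chosen so that the law of $(\omega,A)$ does not depend on $\rho$.

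(ii) Let $x$ be an optimal plan, with tags drawn independently, and let $f$ be a test function. Then some limit system satisfies $F_\rho(A)\ge F_\rho(x)$.

*Proof.* Partition space by a uniformly shifted grid of cubes of side $n$. In each cube, choose an assignment of its points that has least total charge. A link is charged $\tilde c=c-\eta_nf_\rho$, and an unassigned point $v$ is charged $b(v)$, the $p$th power of its distance to the boundary of the cube. The numbers $\eta_n\to0$ are chosen below. For (i) we take $f=0$.

The argument for (F3) applies also to $c(\cdot,j)-b(\cdot)$. So for $f=0$, distinct assignments almost surely have distinct charges. By Fubini's theorem the same holds for general $f$ and almost every $\eta_n$, and we use only such values.

Let $A_n$ be the union of the chosen assignments. Let $A_n^v$ be the corresponding union when $v$ is removed and all other charges are unchanged.

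To define prices in a cube, form a digraph on its points and an extra node $\partial$, with these arcs:

- $j\to i$ of length $\tilde c(i,j)$, for links outside $A_n$;
- $i\to j$ of length $-\tilde c(i,j)$, for links in $A_n$;
- $j\to\partial$ of length $b(j)$, for sinks $j$;
- $i\to\partial$ of length $-b(i)$, for unassigned sources $i$.

There is no negative cycle. The distance $\pi_n$ to $\partial$ satisfies (3) for $\tilde c$ within the cube, and it is tight on $A_n$. For an assigned source $u$, the set $A_n\triangle A_n^u$ has only the component containing $u$, since switching any other component would improve one of the two assignments. This component gives a path from $u$ to $\partial$. Switching along any such path changes the charge by the length of the path, so this one is shortest. Hence $\pi_n$ is tight on $A_n^u$.

The charges of the other points and links do not depend on a tagged source $u$. Also, if $A_n(u)=j$, then $A_n-u$ is optimal for the configuration without $u$ and $j$. The Mecke formula therefore gives (c) and (d) for $\Theta_n=(A_n,\pi_n,(A_n^v))$.

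We now pass to the limit. Number the points by distance from the origin, and record price differences in $[-\infty,\infty]$. Then $\Theta_n$ lies in a fixed compact metrizable space. A subsequence therefore converges *stably* to some $\Theta$ [JM81]. This means that $EH(\hat\omega,\Theta_n)\to EH(\hat\omega,\Theta)$ whenever $H$ is measurable, continuous in $\Theta$, and dominated by an integrable function of $\hat\omega$.

Stationarity passes to the limit. So do (c) and (d): first for bounded $H$ that are continuous in the assignment and vanish for $u,j$ outside a ball, and then for all $H$.

Let $K_n$ be the expected charge of $A_n$ per unit volume, without the term $\eta_nf_\rho$. Let $\beta_n$ be this quantity for $f=0$, so that $\beta_n\le K_n$. Take any plan $x$ of finite cost and drop its links that join different cubes. The resulting boundary charges are at most twice the cost of the dropped links. By dominated convergence, that cost per unit volume is some $e_n\to0$. The bipartite matching polytope is integral, so

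$$K_n-\eta_nF_\rho(A_n)\le C(x)+2e_n-\eta_n\big(F_\rho(x)+o(1)\big). \tag{5}$$

In particular $\limsup K_n\le\beta$.

The intensity of points with no partner within distance $r$ is at most $2K_nr^{-p}+O(r/n)$. Hence the limit $A$ is complete. Fatou's lemma gives $\beta\le C(A)\le\liminf K_n$ along the subsequence. This proves (a). Since it applies to every convergent subsequence, it also shows that $\beta_n\to\beta$.

Two given points lie in the same cube with probability tending to one, and (4) holds for assigned sinks of a cube up to an error $2\eta_n$. So the limiting price differences are finite, and (b) follows.

For (i), note that $A_n$ does not involve the tags. First choose a subsequence along which $A_n$ converges stably with respect to $\omega$, and then refine it for the given $\rho$.

For (ii), let $\eta_n\to0$ so slowly that $|\beta-\beta_n|+e_n=o(\eta_n)$. Then (5) and $K_n\ge\beta_n$ give $F_\rho(A_n)\ge F_\rho(x)-o(1)$. Stable convergence gives $F_\rho(A_n)\to F_\rho(A)$. QED

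### Exclusion of infinite alternating paths

Fix a limit system, and let $\kappa(\hat\omega)$ be the conditional law of $A$ given $\hat\omega$. The array $\bar x_{ij}=P((i,j)\in A\mid\omega)$ is an optimal plan, and $A$ lies in its support. By Lemma 1, $A$ is specified by choosing one of the two complete assignments on each line of this support. These lines depend only on $\omega$, so each of them almost surely contains a tagged source. Let $\bar\pi$ be a price system that is tight on the support of $\bar x$.

**Lemma 3.** Let $A_1,A_2$ be conditionally independent samples from $\kappa(\hat\omega)$. Almost surely $A_1\triangle A_2$ consists of at most one line.

*Proof.* In this proof "line" means a line of $A_1\triangle A_2$, oriented from each source to its $A_1$-partner.

*Step 1: the position of a tagged source is not determined by the remaining data.* For tagged $u$ put

$$\Xi_u=\big(\hat\omega-u,\ A_1(u),\ A_2(u),\ A_1-u,\ A_2-u\big).$$

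Let $\lambda_j(\hat\omega)$ be the conditional law of $A^j$. By (d) and the Mecke formula, for almost every $(u,\hat\omega)$ and every $j$,

$$\kappa(\hat\omega+u)\{A(u)=j,\ A-u\in\cdot\,\}\le\lambda_j(\hat\omega).$$

The right side does not depend on $u$. Multiplying two such inequalities shows that the intensity measure of the pairs $(u,\Xi_u)$ is dominated by the product of Lebesgue measure and a $\sigma$-finite measure. By (F3), for any measurable real function $h$, there is almost surely no tagged source $u$ on a line with

$$c(u,A_1(u))-c(u,A_2(u))=h(\Xi_u). \tag{6}$$

*Step 2: every line has a barrier.* Put $s=\min(p,1)$. Fix an integer $k>d/s$ and a number $r$.

A *jump* is a pair of sinks on different lines that are at distance at most $r$ and whose $A_1$-links have length at most $r$. A *detour* for a line $L$ is a sequence of jumps $(v_1,v_1'),\dots,(v_t,v_t')$, with $t\le2k$, such that $v_1,v_t'\in L$ and each pair $v_l',v_{l+1}$ lies on a common line other than $L$. Its *value* is

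$$Y=\sum_{l\le t}\big[\bar\pi(v_l')-\bar\pi(v_l)\big]=\big[\bar\pi(v_t')-\bar\pi(v_1)\big]-\sum_{l<t}\big[\bar\pi(v_{l+1})-\bar\pi(v_l')\big]. \tag{7}$$

The first expression and (4) give $|Y|\le2k(3r)^p$. In the second, each bracket is an alternating sum of link costs along a line. So $Y$ does not depend on the choice of $\bar\pi$.

A detour *straddles* a finite segment of $L$ if it starts before the segment and ends after it. A finite segment that no detour straddles is a *barrier*. For a line without a barrier, define the real number

$$g(L)=\inf_I\ \sup\{Y:\text{ the detour straddles }I\},$$

where $I$ ranges over the finite segments of $L$. Put $g(L)=0$ for the other lines.

Let $u$ be a tagged source on a line $L$ without a barrier. In the infimum we may require $I$ to contain $u$ and its two neighbors. The detours that straddle $I$ are then determined by $\Xi_u$. The position of $u$ enters the second expression in (7) only through its first bracket. Hence

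$$g(L)=c(u,A_1(u))-c(u,A_2(u))+h_1(\Xi_u) \tag{8}$$

for a measurable function $h_1$.

On the other hand, $g(L)$ can be read far from $u$. For a sink $v$ on a line $L$, put $G(v)=\arctan g(L)$, and let $Sv$ be the next sink on $L$. Approximate $G$ within $2^{-m}$ in Palm mean by a bounded function $G_m$ of the points and links in a bounded neighborhood of $v$. Since $G\circ S=G$, the ergodic theorem gives

$$G(v)=\lim_{m\to\infty}\ \lim_{t\to\infty}\frac1t\sum_{l=1}^tG_m(S^lv)\quad\text{almost surely}.$$

Take $v=A_1(u)$. For each $m$, removing $u$ affects only finitely many terms of the sum. Thus $g(L)$ is almost surely a measurable function of $\Xi_u$. Together with (8), this is a relation of the form (6).

Every line contains a tagged source, so almost surely every line has a barrier. By (F1), each line has barriers arbitrarily far out in both directions.

*Step 3: barriers force too much growth.* Suppose that there are two lines with positive probability. Choose $r$ so that jumps have positive intensity.

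Say that two jumps conflict if they have ends on a common line with no barrier between these ends. Each jump conflicts with finitely many others. Give the jumps independent uniform labels, and keep each jump whose label is smaller than those of all other jumps in conflict with it. The set $Z$ of ends of kept jumps has positive intensity.

Consider the multigraph whose vertices are the lines and whose edges are the kept jumps. It has no cycle of length at most $2k$, since such a cycle would give a detour that straddles a barrier.

For $v\in Z$, let $Jv$ be the other end of its kept jump, and let $Tv$ be the next point of $Z$ on its line. By (F1), both maps preserve the Palm distribution of $Z$. We have $|Jv-v|\le r$. Also, $|Tv-v|^s$ is at most the sum of the $s$th powers of the link lengths between $v$ and $Tv$. Each link occurs in at most one such sum and $\beta<\infty$, so $|Tv-v|^s$ has finite Palm mean.

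Now consider the $m^k$ points

$$w=JT^{a_k}\cdots JT^{a_1}v,\qquad 1\le a_1,\dots,a_k\le m.$$

They are reached by distinct nonbacktracking walks of length $k$ in the multigraph, so they are distinct. Each satisfies $E|w-v|^s\le C_1m$ under the Palm distribution, with $C_1$ independent of $m$. By Markov's inequality, with probability at least $1/2$ there are at least $m^k/2$ sinks within distance $(4C_1m)^{1/s}$ of $v$. But the number of such sinks is almost surely $O(m^{d/s})$. Since $k>d/s$, this is a contradiction. QED

**Lemma 4.** In every limit system, $A$ is almost surely a function of $\hat\omega$.

*Proof.* Three distinct binary strings cannot differ pairwise in exactly one place. So by Lemma 3, $\kappa(\hat\omega)$ is supported on at most two assignments. Suppose that the lemma fails. By ergodicity there are then almost surely exactly two, and they differ on a single line $L=L(\hat\omega)$.

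Orient each link of $A$ from source to sink, and every other link from sink to source. Then $L$ is a directed path.

*Step 1: $L$ is tight for $\pi$.* Put $\chi=\pi-\bar\pi$. Let $j\to i\to j'$ be consecutive points of $L$. Then

$$\chi(j')-\chi(j)=c(i,j)-\pi(j)+\pi(i)\ge0.$$

Thus $\chi$ is nondecreasing along the sinks of $L$.

Suppose that with positive probability some increment is positive. Let $W$ be the set of sinks of $L$ at which the increment is at least $1/r$ and the $A$-link has length at most $r$. For some $r$, the set $W$ has positive density with positive probability. On that event, the first and last points $j,j'$ of $W\cap[0,n]^d$ along $L$ satisfy

$$\liminf_{n\to\infty}\,n^{-d}\big(\chi(j')-\chi(j)\big)>0. \tag{9}$$

Divide $[0,n]^d$ into equal subcubes of side $m\sim\log n$. By the Borel–Cantelli lemma, for large $n$ each subcube contains at least $m^d/2$ sinks. Join $j$ to $j'$ by a chain of at most $dn$ distinct adjacent subcubes, and pick in each one the sink with the shortest $A$-link. Applying (4) to both $\pi$ and $\bar\pi$ along this chain gives

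$$|\chi(j')-\chi(j)|=O\Big(nm^p+r^p+m^{-d}\sum_{v\in\mathcal V\cap[0,n]^d}\ell_v^p\Big).$$

The sum is $O(n^d)$ by the ergodic theorem. As $d\ge2$, the bound is $o(n^d)$, which contradicts (9).

*Step 2: removing a source switches half of $L$.* By (c), for tagged $u$ the conditional law of $A^u$ given $\hat\omega$ is $\kappa(\hat\omega-u)$. In particular $A^u$ covers every point except $u$. Hence every vertex of the graph $A\triangle A^u$ has an outgoing link in that graph.

Let $\Gamma$ be the union of $L$ and the graphs $A\triangle A^u$ over all tagged $u$. By (b) and Step 1 its links are tight for $\pi$, so $\Gamma$ is a stationary forest. Every vertex of $\Gamma$ has an outgoing link. By (F2), it has exactly one.

Let $u$ be a tagged source on $L$. The path of $A\triangle A^u$ that starts at $u$ must therefore be the forward half of $L$. Moreover, $A\triangle A^u$ contains no vertex of the backward half. Otherwise it would follow $L$ from that vertex and contain the link entering $u$, which lies in neither $A$ nor $A^u$.

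So on each of the two rays of $L-u$, the assignment $A^u$ is the unique complete assignment of that ray. This description is the same for both possible values of $A$. Thus every point of $L-u$ has a nonrandom partner under $\kappa(\hat\omega-u)$. In other words,

$$L(\hat\omega)\text{ and }L(\hat\omega-u)\text{ have no point in common.} \tag{10}$$

*Step 3: a contradiction.* Let $a>0$ be the intensity of the points of $L$. Membership in $L$ is a measurable function of the configuration seen from a point. It therefore agrees with a rule of bounded range, except on a set of intensity less than $a/3$.

By the ergodic theorem these intensities are almost sure densities for $\hat\omega$. By the Mecke formula the same is true for $\hat\omega-u$, for every tagged $u$. The rule gives the same answer for the two configurations at all but finitely many points. So $L(\hat\omega)$ and $L(\hat\omega-u)$ share a set of lower density at least $a/3$, which contradicts (10). QED

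*Proof of Proposition 1.* By Lemmas 2(i) and 4, there is an optimal complete assignment $A^*$ that is a function of $\omega$ and belongs to a limit system for every $\rho$. Mix this system with any other one and apply Lemma 4. It follows that every limit system has $A=A^*$.

Let $x$ be an optimal plan. Lemma 2(ii), applied to $f$ and to $-f$, gives $F_\rho(x)=F_\rho(A^*)$. Letting $\rho\to0$, we see that $x$ and $A^*$ give the same mean to every test function. Hence $E[x_{ij}\mid\omega]$ is the indicator of $A^*$. Since $0\le x_{ij}\le1$, the plan $x$ equals this indicator almost surely. QED

By uniqueness, the law of $A^*$ is invariant under the reflection $z\mapsto-z$. For $p\ge1$ the displacement $A^*(i)-i$ is integrable, so its Palm mean is zero.

The following example shows that optimality in (2) cannot be replaced by the existence of a tight price system.

**Example 1.** Let $d\ge3$, $p=2$ and $z\ne0$. Translate the sinks by $z$, apply $A^*$, and translate them back. The costs $|i-j-z|^2$ and $|i-j|^2$ differ by a function of $i$ plus a function of $j$. The resulting stationary assignment therefore has a tight price system, and no finite exchange improves it. Its mean displacement is $-z$, so it is not $A^*$.

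# 3 The Result Applied to the Finite Complete Assignment Problem

Let $N$ sources and $N$ sinks be independent and uniform in a cube of volume $N$, and let $v_N$ be the least cost of a complete assignment. A *rule of radius $r$* is a measurable, translation-covariant rule that names a sink within distance $r$ of a source, or abstains, using only the points within distance $r$ of that source.

**Proposition 2.** Assume (1).

a) $Ev_N/N\to\beta$.

b) For every $\delta>0$ there are $\epsilon>0$, $N_0$, and a rule of finite radius with the following property. For $N\ge N_0$, with probability at least $1-\delta$, every complete assignment of cost at most $v_N+N\epsilon$ agrees with the rule at all but $\delta N$ sources.

c) On the same event, every execution of the auction algorithm of [Ber79, Section 3], with weights $-c(i,j)$ and increment $\epsilon$, gives all but $2\delta N$ sources their exact optimal partner.

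The existence of the limit in a) is known [BB13], [GT21]. What we need is that it equals $\beta$.

Write $T_q(\mu,\nu)$ for the least cost of transporting a measure $\mu$ to a measure $\nu$ with cost $|y-z|^q$. We use two standard estimates, which are also the main tools of [GT21].

(T1) For $d\ge3$ and $q\ge1$, the expected value of $T_q$ between the uniform law on the unit cube and the empirical law of $n$ independent samples from it is $O(n^{-q/d})$ [Tal92], [GT21].

(T2) Let $p\ge1$ and $1/p+1/p'=1$. If $f,g\ge\eta>0$ are bounded densities of equal mass on a cube, then

$$T_p(f,g)\le\eta^{1-p}\Big(\sup\Big\{\int\psi\,(f-g):\|\nabla\psi\|_{L^{p'}}\le1\Big\}\Big)^p.$$

This is Kantorovich duality for $p=1$. For $p>1$ it is the Benamou–Brenier formula applied to the linear interpolation of $f$ and $g$ [San15, Chapter 5].

*Proof. Step 1: reduction of the upper bound to Poisson points.* Let $Q=[0,n]^d$ with $n$ an integer. Let $\mathcal E_n$ be the event that both Poisson processes have between $n^d-n^{d/2}\log n$ and $n^d+n^{d/2}\log n$ points in $Q$. Almost surely $\mathcal E_n$ holds for all large $n$. On this event, let $\mu$ and $\nu$ be the two counting measures in $Q$, scaled to total mass $n^d$. Their atoms have masses $m_1,m_2=1+O(n^{-d/2}\log n)$. We shall prove

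$$\limsup_{n\to\infty}\,n^{-d}E[T_p(\mu,\nu);\mathcal E_n]\le\beta. \tag{11}$$

Let $t(a,b)$ be the expected value of $T_p$ between the empirical laws of $a$ and of $b$ uniform points in the unit cube. An empirical law is the average of its leave-one-out versions, and $T_p$ is convex. So $t$ is nonincreasing in each argument.

By integrality, $Ev_N=N^{1+p/d}t(N,N)$. Take the largest $n$ with $n^d+n^{d/2}\log n\le N$. Then

$$t(N,N)\,P(\mathcal E_n)\le n^{-d-p}E[T_p(\mu,\nu);\mathcal E_n].$$

Hence (11) implies $\limsup Ev_N/N\le\beta$.

In the next two steps, $\ell$ denotes link length in $A^*$.

*Step 2: proof of (11) for $p<1$.* Send mass $\min(m_1,m_2)$ along each link of $A^*$ that lies in $Q$. The expected cost is at most $(\beta+o(1))n^d$. The expected remaining mass is

$$O\big(n^{d/2}\log n+n^dE\min(1,\ell/n)\big)=o(n^{d-p}).$$

Here we used $p<1\le d/2$, and dominated convergence with $n^p\min(1,\ell/n)\le\ell^p$. The remaining mass can be moved at cost $O(n^p)$ per unit.

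*Step 3: proof of (11) for $p\ge1$.* Now $d\ge3$. Put

$$D_n=n^{-d}\big(T_{2p}(\mu,dy)+T_{2p}(\nu,dy)\big),$$

where $dy$ is Lebesgue measure on $Q$. By (T1), $E[D_n;\mathcal E_n]$ is bounded. Also $n^{-d}T_p(\mu,\nu)=O(D_n^{1/2})$. By truncation and Fatou's lemma, it suffices to prove the following for each fixed $K$: almost surely, $\limsup n^{-d}T_p(\mu,\nu)\le\beta$ along those $n$ with $D_n\le K$.

For a function $\psi$, write $\psi_n(y)=\psi(y/n)$. Norms $\|\cdot\|_q$ on a cube are taken with respect to normalized volume. Fix $\eta\in(0,1)$. Choose a smooth function $\phi$ with values in $[0,1]$, supported in the open unit cube, with $\|1-\phi\|_{2p}\le\eta$. Put $h=1-(1-\eta)\phi$, so that $\|h\|_{2p}\le2\eta$.

Send mass

$$w_{ij}=(1-\eta)\min(\phi_n(i),\phi_n(j))$$

along each link of $A^*$. This costs at most $(\beta+o(1))n^d$. Let $\mu'=\theta\mu$ and $\nu'$ be the measures that remain. For large $n$,

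$$\eta/2\le\theta(i)\le1,\qquad |\theta(i)-h_n(i)|=O\big((1+\ell_i)/n\big).$$

Let $M$ be a map that carries $dy$ to $\mu$ and whose displacement $e(y)=|My-y|$ satisfies $\|e\|_{2p}^{2p}\le K$. Then $M$ carries the density $f=\theta\circ M$ to $\mu'$, and

$$n\,|f(y)-h_n(y)|=O\big(1+\ell_{My}+e(y)\big). \tag{12}$$

The right side is bounded in $\|\cdot\|_p$. Since $f$ is bounded, it follows that $\|f\|_{2p}\le2\eta+o(1)$. The Cauchy–Schwarz inequality then gives

$$n^{-d}T_p(f,\mu')\le2\eta K^{1/2}+o(1). \tag{13}$$

Define a density $g$ from $\nu'$ in the same way. It remains to transport $f$ to $g$.

Let $\psi$ be a polynomial. By Taylor's formula and Hölder's inequality,

$$n^{1-d}\Big|\int\psi_n\,(f\,dy-d\mu')\Big|\le\|\nabla\psi\|_{p'}\|fe\|_p+o(1)\le2\eta K^{1/(2p)}\|\nabla\psi\|_{p'}+o(1).$$

The same bound holds for $g$ and $\nu'$. Furthermore,

$$\int\psi_n\,d(\mu'-\nu')=\int\psi_n\,d(\mu-\nu)+\sum_{(i,j)\in A^*}w_{ij}\big(\psi_n(j)-\psi_n(i)\big).$$

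By Bernstein's inequality, the first term on the right is almost surely $O(n^{d/2}\log n)$, which is $o(n^{d-1})$. The second term equals

$$\frac{1-\eta}{n}\sum_{i\in Q}\phi(i/n)\,\nabla\psi(i/n)\cdot\big(A^*(i)-i\big)+O\Big(\frac1n\sum_{i\in Q}\ell_i\min(1,\ell_i/n)\Big).$$

This too is $o(n^{d-1})$, by the ergodic theorem and because the mean displacement is zero.

Thus the functions $R_n(y)=n\,(f-g)(ny)$ on the unit cube satisfy

$$\limsup\Big|\int\psi R_n\Big|\le4\eta K^{1/(2p)}\|\nabla\psi\|_{p'} \tag{14}$$

for each polynomial $\psi$. They have mean zero, and by (12) they are bounded in $L^p$. The set of mean-zero functions with $\|\nabla\psi\|_{p'}\le1$ is compact in $L^{p'}$, by Rellich's theorem or, for $p=1$, the Arzelà–Ascoli theorem. The polynomials in this set are dense in it. Hence (14) holds uniformly over the set.

After rescaling, (T2) gives

$$\limsup n^{-d}T_p(f,g)\le(\eta/2)^{1-p}(4\eta)^pK^{1/2}.$$

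Combine this with (13), its analogue for $g$, and the triangle inequality for $T_p^{1/p}$. We obtain $\limsup n^{-d}T_p(\mu',\nu')\le C_p\,\eta K^{1/2}$, where $C_p$ depends only on $p$. Letting $\eta\to0$ proves (11).

*Step 4: limits of good assignments.* Let $A_N$ be any random complete assignments with expected cost at most $(\beta+o(1))N$. By Steps 1–3, the optimal assignments are an example.

Move the origin to an independent uniform point of the cube. In every fixed ball the points converge in total variation to the Poisson processes. We can therefore couple them with $\omega$ so that, with probability tending to one, they agree in a ball whose radius tends to infinity. Keep the links of $A_N$ in this ball, and take a stable subsequential limit $A$ as in Lemma 2.

The limit is stationary, because the law of the origin is asymptotically translation invariant. It is complete, because the expected fraction of links longer than $r$ is $O(r^{-p})$. By Fatou's lemma, $C(A)$ is at most the lower limit of the expected cost per source along the subsequence. Since $C(A)\ge\beta$, this proves a). Proposition 1 then shows that every such limit is $A^*(\omega)$.

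To prove b), note that the partner of a typical source under $A^*$ is a measurable function of the configuration. So some rule of finite radius names it with Palm error probability less than $\delta^2/2$.

Suppose that b) fails for this rule. Then it fails along some sequence $N\to\infty$ with $\epsilon=\epsilon_N\to0$. Among the complete assignments of cost at most $v_N+N\epsilon_N$, let $A_N$ be one that disagrees most often with the rule. Its expected fraction of disagreements is at least $\delta^2$. But the $A_N$ converge stably to $A^*$, so this fraction tends to a number less than $\delta^2/2$. This contradiction proves b).

For c), Proposition 2 of [Ber79] states that the auction terminates at a complete assignment of cost at most $v_N+(N-1)\epsilon$. Apply b) to this assignment and to the optimal one. QED

Part c) holds simultaneously for all initial prices, all orders of bidding and all admissible bid sizes. It concerns the final assignment and does not bound the number of bids. Because the proofs use compactness, they do not show how $\epsilon$ and the radius depend on $\delta$. For $d=2$ and $p\ge1$, the ratio $Ev_N/N$ is unbounded [AKT84], and the method does not apply.
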